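# Finite Termination of a Trust Region Algorithm for a Penalty Function: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Coleman and Hempel compute a trust region step for a quadratic penalty function by factoring an extended indefinite matrix. Their main result is that a nearly optimal step is found in finitely many iterations. We give a short proof in exact arithmetic, for the algorithm in which their condition estimator supplies the approximate eigenvectors. One telescoping inequality treats the general, hard and positive definite cases together, and one determinant identity replaces their case analysis of the pivots. No rank assumption on the constraint gradients is needed. We correct two slips in the printed algorithm, and we require the initial upper bound on the shift to make the shifted Hessian positive definite. This requirement is necessary, and it holds automatically when the gradient is nonzero.

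## I. Introduction.

Given $g\in R^n$ and $\Delta>0$, a trust region step for a quadratic penalty function solves

$$\text{minimize } \psi(s)=g^Ts+\tfrac12 s^THs \quad\text{subject to } \|s\|\le\Delta, \tag{1.1}$$

where the norm is Euclidean and

$$H=B+\frac1\mu AA^T,\qquad B=B^T\in R^{n\times n},\quad A\in R^{n\times t},\quad \mu>0. \tag{1.2}$$

Let $\psi^*\le 0$ be the optimal value, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $H$.

Coleman and Hempel [1987], cited below as CH, adapted the method of Moré and Sorensen [1983] to such matrices. Their main result says that, for $\sigma_1,\sigma_2\in(0,1)$, their algorithm stops after finitely many iterations with a step $s$ satisfying

$$\psi(s)-\psi^*\le\sigma_1(2-\sigma_1)\max\{|\psi^*|,\sigma_2\}\quad\text{and}\quad\|s\|\le(1+\sigma_1)\Delta. \tag{1.3}$$

The result depends on their Lemma(3.11): the unit vector $\hat z$ returned by their condition estimator satisfies $\hat z^T(H+\alpha I)\hat z\to0$ as $\alpha\to-\lambda_1^+$. We prove both statements in exact arithmetic, for their summary Algorithm(3.23) with the two corrections listed in Section 3. The initial upper bound on $\alpha$ must exceed $-\lambda_1$. Their choice does so unless $g=0$ and $\lambda_1=-\|H\|_1$, and in that case it has to be increased.

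Two steps are simpler than in the earlier work.

The first is termination. The arguments of Moré and Sorensen and of CH are organized around the length of the interval of uncertainty. CH then invoke the convergence of Newton's method and of the secant method, and distinguish the general, hard and positive definite cases. We show instead that each rejected short step after the first iteration lowers the upper bound on $\alpha$ by at least $\sigma_1(\alpha+\lambda_1)$. These decreases are summable. The optimal multiplier, the optimality conditions for (1.1) and the three cases never enter.

The second is the estimator. CH follow a small determinant through the $1\times1$ and $2\times2$ pivots of the Bunch-Kaufman factorization and their scale factors. The identity (A.1) replaces that analysis. The only factorization result we quote is a pair of entrywise upper bounds of Bunch and Kaufman [1977], which is also the starting point of the CH proof.

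The other ingredients are known, and we reprove them for completeness. The accuracy estimate and the lower bound on the estimator's scores are due to Moré and Sorensen [1983]. The extended matrix is due to Gould [1986], and the secant bound to CH. Related solvers, which use different iterations, appear in Gertz and Gill [2004], Lu and Monteiro [2007], and Dollar, Gould and Robinson [2009]. All references to CH are to the 1987 report.

Section 2 treats a single iteration. Section 3 states the algorithm and proves the theorem. The estimator lemma is proved in Appendix A.

## II. Structure of the shifted problem.

Write $K=H+\alpha I$. For $\alpha>-\lambda_1$ let $s_\alpha=-K^{-1}g$. If $g\ne0$, expansion in eigenvectors shows that $\|s_\alpha\|$ is strictly decreasing in $\alpha$. The algorithm works with the extended matrix

$$X=\begin{pmatrix}B+\alpha I&A\\A^T&-\mu I\end{pmatrix}
=\begin{pmatrix}I&-A/\mu\\0&I\end{pmatrix}
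\begin{pmatrix}K&0\\0&-\mu I\end{pmatrix}
\begin{pmatrix}I&0\\-A^T/\mu&I\end{pmatrix}. \tag{2.1}$$

A factorization of $X$ therefore reveals whether $K$ is positive definite, and it solves systems with $K$. Moreover, $\det X=(-\mu)^t\det K$.

We next give the stopping tests. Fix $\sigma_1\in(0,1)$ and $\sigma_2\ge0$, and set $\sigma=\sigma_1(2-\sigma_1)$. For $\alpha\ge0$ with $\alpha>-\lambda_1$, let $E=s_\alpha^TKs_\alpha+\alpha\Delta^2$. The step $s=s_\alpha$ is accepted if

$$\big|\,\|s_\alpha\|-\Delta\,\big|\le\sigma_1\Delta,\qquad\text{or}\qquad \alpha=0\ \text{ and }\ \|s_\alpha\|\le\Delta. \tag{2.2}$$

If $\|s_\alpha\|<\Delta$ and $\hat z$ is a unit vector, let $\tau$ be either solution of $\|s_\alpha+\tau\hat z\|=\Delta$. Note that $|\tau|\le2\Delta$. The step $s=s_\alpha+\tau\hat z$ is accepted if

$$\tau^2\,\hat z^TK\hat z\le\sigma\max\{E,\sigma_2\}. \tag{2.3}$$

These are the tests of Moré and Sorensen, which CH adopt. The form displayed in CH (3.8) is the case $\sigma_2=0$.

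**Lemma(2.4):** $E\ge2|\psi^*|$, and every accepted step satisfies (1.3).

**Proof:** Completing the square gives, for every $v\in R^n$,

$$2\psi(v)=(v-s_\alpha)^TK(v-s_\alpha)-s_\alpha^TKs_\alpha-\alpha\|v\|^2. \tag{2.5}$$

Hence $2\psi^*\ge-E$. Under (2.2) we have $\alpha\|s_\alpha\|^2\ge(1-\sigma)\alpha\Delta^2$, so $2\psi(s)\le-(1-\sigma)E$. Under (2.3) we have $2\psi(s)\le\sigma\max\{E,\sigma_2\}-E$. In both cases

$$2\psi(s)\le\max\{-(1-\sigma)E,\ \sigma\sigma_2-E\}\le2\psi^*+\sigma\max\{2|\psi^*|,\sigma_2\}.$$

The bound on $\|s\|$ is immediate. ∎

A trial value $\alpha\ge0$ that yields no accepted step is of exactly one of three kinds:

- *low*, if $\alpha\le-\lambda_1$;
- *long*, if $\alpha>-\lambda_1$ and $\|s_\alpha\|>(1+\sigma_1)\Delta$;
- *short*, if $\alpha>-\lambda_1$ and $\|s_\alpha\|<(1-\sigma_1)\Delta$.

We use these words only for rejected trials. After a long trial, CH propose the Newton value of Reinsch [1971] and Hebden [1973],

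$$\alpha_+=\alpha+\frac{\|s_\alpha\|^2}{s_\alpha^TK^{-1}s_\alpha}\left(\frac{\|s_\alpha\|}{\Delta}-1\right). \tag{2.6}$$

After a short trial they use a number $\lambda_S\le-\lambda_1$ maintained by the algorithm. We allow any proposal satisfying the secant bound

$$\alpha_+\le\lambda_S+\frac{\|s_\alpha\|}{\Delta}(\alpha-\lambda_S). \tag{2.7}$$

This includes their rule. If $g=0$, they take $\alpha_+=\lambda_S$. Otherwise their $\alpha_+$ is at most the least root of a polynomial $\chi$ of degree at most two with $\chi(\lambda_S)=1/\Delta$ and $\chi(\alpha)=1/\Delta-1/\|s_\alpha\|$. The chord through these two points vanishes at the right side of (2.7). A convex $\chi$ lies on or below the chord, so it has a root no greater than that value. A strictly concave $\chi$ has a root to the left of $\lambda_S$.

**Lemma(2.8):**

(i) If $\alpha$ is long, then $\alpha_+\ge\alpha+\sigma_1(\alpha+\lambda_1)$ and $\|s_{\alpha_+}\|\ge\Delta$.

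(ii) If $\alpha$ is short, then $\alpha_+\le\alpha-\sigma_1(\alpha+\lambda_1)$.

**Proof:** For (i), let $p_i$ be the squared coordinates of $s_\alpha/\|s_\alpha\|$ in an orthonormal eigenbasis of $H$. Put $x_i=1/(\alpha+\lambda_i)$, $m=\sum p_ix_i$ and $h=\alpha_+-\alpha$. Then (2.6) reads $1+hm=\|s_\alpha\|/\Delta$. Thus $hm>\sigma_1$, and $m\le x_1$ gives the first claim. By Jensen's inequality,

$$\|s_{\alpha_+}\|^2=\|s_\alpha\|^2\sum_i\frac{p_i}{(1+hx_i)^2}\ge\frac{\|s_\alpha\|^2}{(1+hm)^2}=\Delta^2.$$

For (ii), the bound (2.7) gives $\alpha_+\le\alpha-\sigma_1(\alpha-\lambda_S)$, and $\lambda_S\le-\lambda_1$. ∎

## III. The algorithm and its termination.

Let $N=n+t$. We use the scaled factorization of Bunch and Kaufman [1977] in the same form as CH. For a symmetric $X$ of order $N$, it produces a permutation matrix $P$, a unit upper triangular $U$, a block diagonal $D$ and a positive diagonal $S$ such that

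$$PXP^T=UDU^T,\qquad |(US^{-1})_{ij}|\le3,\qquad |(SDS)_{ij}|\le(2.57)^{N-1}\max_{k,l}|X_{kl}|. \tag{3.1}$$

We need nothing else about the pivoting or the scaling. Put $M=US^{-1}$. The estimator of CH, whose choice of signs goes back to Cline, Moler, Stewart and Wilkinson [1979], is as follows.

**Algorithm(3.2):** Let $K$ be positive definite.

1) Factor $UDS=QR$, with $Q$ orthogonal and $R$ upper triangular.

2) Solve $Rw=e$, choosing $e\in\{\pm1\}^N$ during the back substitution. For $k=N,\dots,1$, put $\theta_i=\sum_{j>k}r_{ij}w_j$ for $i\le k$. Of the two candidates $w_k=(\pm1-\theta_k)/r_{kk}$, take one that maximizes the score
$$\nu_k=|w_k|+\sum_{i<k}|\theta_i+r_{ik}w_k|.$$

3) Solve $M^TPy=w$, and split $y$ into $z_1\in R^n$ and $z_2\in R^t$.

4) Return $\hat z=z_1/\|z_1\|$, or any unit vector if $z_1=0$.

**Lemma(3.3):** As $\alpha\to-\lambda_1^+$, the output of Algorithm(3.2) satisfies $\|K\hat z\|\to0$. In particular, $\hat z^TK\hat z\to0$.

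**Proof:** Given in Appendix A.

The iteration maintains $\lambda_S$ and an interval $[\lambda_L,\lambda_U]$. With $\ell=\max\{0,\ \|g\|/\Delta-\|H\|_1\}$, the initial values are

$$\lambda_S=\max_i(-h_{ii}),\qquad\lambda_L=\max\{\ell,\lambda_S\},\qquad\lambda_U=\bar\lambda, \tag{3.4}$$

where

$$\bar\lambda\ge\|g\|/\Delta+\|H\|_1\qquad\text{and}\qquad\bar\lambda>-\lambda_1. \tag{3.5}$$

CH take equality in the first condition. Since $|\lambda_i|\le\|H\|_1$, the second then follows unless $g=0$ and $\lambda_1=-\|H\|_1$. In that case no trial $\alpha\le\bar\lambda$ makes $K$ positive definite, so the iteration cannot stop. Any larger $\bar\lambda$ satisfies (3.5).

**Algorithm(3.6):** Start from (3.4) and any real proposal $\alpha_+$, and repeat the following steps.

1) Let $\alpha$ be the point of $[\lambda_L,\lambda_U]$ nearest to $\alpha_+$. If $\alpha\le\lambda_S$, *reset* it to $\max\{.001\lambda_U,\sqrt{\lambda_L\lambda_U}\}$. The resulting $\alpha$ is the trial.

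2) Factor $X$. If $K$ is positive definite, compute $s_\alpha$ and test (2.2). If also $\|s_\alpha\|<\Delta$, obtain $\hat z$ from Algorithm(3.2) and test (2.3). Stop if a step is accepted.

3) Optionally raise $\lambda_S$ to any value not exceeding $-\lambda_1$. (CH use $-\hat z^TH\hat z$.)

4) Update according to the kind of trial:
   - if $\alpha$ is low, set $\lambda_S=\max\{\lambda_S,\alpha\}$ and $\alpha_+=\lambda_S$;
   - if $\alpha$ is long, set $\lambda_L=\alpha$ and take $\alpha_+$ from (2.6);
   - if $\alpha$ is short, set $\lambda_U=\alpha$ and take $\alpha_+$ satisfying (2.7).

5) Set $\lambda_L=\max\{\lambda_L,\lambda_S\}$.

This contains Algorithm(3.23) of CH, with two slips corrected. First, their back substitution is printed with $+\theta_k$, whereas $Rw=e$ requires $-\theta_k$. Second, their update of $\lambda_S$ omits the case of an exactly singular $K$, so a trial $\alpha=-\lambda_1>\lambda_S$ would be repeated forever. We treat that trial like any other low one, as Moré and Sorensen do.

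**Theorem(3.7):** Let $H$ have the form (1.2), with $A$ of any rank. Let $\sigma_1\in(0,1)$ and $\sigma_2>0$, and assume (3.5). In exact arithmetic, Algorithm(3.6) stops after finitely many iterations with a step satisfying (1.3). The same holds for $\sigma_2=0$ unless both $g=0$ and $\lambda_1=0$.

**Proof:** By Lemma(2.4) we need only prove termination. Suppose that the algorithm runs forever. Every trial lies in the current interval $[\lambda_L,\lambda_U]$, and these intervals are nested. The relations

$$\max\{0,\lambda_S\}\le\lambda_L\le\lambda_U,\qquad\lambda_S\le-\lambda_1<\lambda_U,\qquad\|s_{\lambda_U}\|\le\Delta \tag{3.8}$$

hold initially by (3.4) and (3.5), and each iteration preserves them. We take the three kinds of trial in turn.

*No trial is long.* Suppose $\alpha$ is long. Lemma(2.8)(i) gives $\|s_{\alpha_+}\|\ge\Delta\ge\|s_{\lambda_U}\|$, and so $\alpha<\alpha_+\le\lambda_U$. Step 1 therefore leaves $\alpha_+$ unchanged, and since it is rejected, it too is long. From then on $\alpha+\lambda_1$ grows by a factor of at least $1+\sigma_1$ per iteration. This contradicts $\alpha\le\bar\lambda$.

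It follows that $\lambda_L=\max\{\ell,\lambda_S\}$ at the start of every iteration.

*Only finitely many trials are short.* Let $\alpha$ be a short trial after the first iteration, and let $\lambda_L,\lambda_U,\lambda_S$ have the values with which it was chosen. We claim that

$$\lambda_U-\alpha\ \ge\ \sigma_1(\alpha+\lambda_1). \tag{3.9}$$

If $\alpha$ came from a reset, then $\lambda_L\le\lambda_S\le-\lambda_1$. The reset value is at most the midpoint of the interval, so $2\alpha\le\lambda_U-\lambda_1$. This implies (3.9).

Suppose there was no reset. We have $\alpha>\lambda_S$, and $\alpha>0$ because (2.2) failed. Also $\|g\|=\|Ks_\alpha\|<(\alpha+\|H\|_1)\Delta$. Together these give $\alpha>\max\{\ell,\lambda_S\}=\lambda_L$. Hence the preceding proposal was at least $\alpha$. In particular it exceeded $\lambda_S$, so the preceding trial was not low. That trial was therefore short and equal to $\lambda_U$. Lemma(2.8)(ii) now gives $\lambda_U-\alpha\ge\sigma_1(\lambda_U+\lambda_1)$, which implies (3.9).

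The left side of (3.9) is the amount by which step 4 lowers $\lambda_U$, and these amounts total at most $\bar\lambda$. If there were infinitely many short trials, they would therefore converge to $-\lambda_1$ from the right. Since trials are nonnegative, this forces $\lambda_1\le0$. Along these trials the left side of (2.3) tends to zero, by Lemma(3.3) and $|\tau|\le2\Delta$. The right side is at least $\sigma\max\{2|\psi^*|,\sigma_2\}$, by Lemma(2.4). This constant is positive under our hypotheses, because $\psi^*<0$ whenever $g\ne0$ or $\lambda_1<0$. So some step would be accepted, a contradiction.

*The trials are not eventually all low.* If they were, $\lambda_U$ would eventually be constant, with $\lambda_U>-\lambda_1\ge0$. A low trial $\alpha$ leaves $\alpha_+=\lambda_S=\lambda_L\ge\alpha$. The next trial is then a reset, and is at least $\max\{.001\lambda_U,\sqrt{\alpha\lambda_U}\}$. After $j$ further iterations the trial is at least $(.001)^{2^{-j}}\lambda_U$. This exceeds $-\lambda_1$ for large $j$, a contradiction.

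No infinite run is consistent with these three statements. ∎

## Concluding Remarks

The exception for $\sigma_2=0$ lies outside the range of (1.3) claimed by CH, and it cannot be removed. If $g=0$ and $\lambda_1=0$, then every $\alpha>0$ fails (2.2). It also fails (2.3), since $\tau^2\hat z^TK\hat z\ge\alpha\Delta^2=E>\sigma E$.

The proof uses the proposal after a short trial only through Lemma(2.8)(ii). For $g\neq0$ the Newton value (2.6) satisfies that inequality too, because $hm<-\sigma_1$ and $m\le x_1$ in the notation of the lemma. The argument therefore also covers the update of Moré and Sorensen.

Similarly, $\hat z$ may be replaced by any unit vector whose Rayleigh quotient is no larger. CH also describe a practical shortcut, in which inverse iteration on an earlier vector takes the place of a call to the estimator. Neither their Lemma(3.11) nor our theorem covers that shortcut. It would need a further hypothesis, since a vector orthogonal to the eigenspace of $\lambda_1$ stays orthogonal to it under inverse iteration.

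## Appendix A

**Lemma(3.3):** As $\alpha\to-\lambda_1^+$, the output of Algorithm(3.2) satisfies $\|K\hat z\|\to0$.

**Proof:** We show in turn that $\det R\to0$, that $\|y\|\to\infty$, and that $\|z_1\|\to\infty$ while $Kz_1$ stays bounded. All bounds are uniform for $\alpha\in(-\lambda_1,-\lambda_1+1]$.

I. By (3.1), the matrices $M$, $SDS$ and $R=Q^TM(SDS)$ are bounded. Since $\det U=1$, we have $\det D=\det X$, and so

$$(\det R)^2=(\det D)^2(\det S)^2=\det X\cdot\det(SDS). \tag{A.1}$$

The last factor is bounded and $\det X=(-\mu)^t\det K\to0$. Hence $\det R\to0$.

II. The two candidates for $w_k$ differ by $2/|r_{kk}|$, so one of them has absolute value at least $1/|r_{kk}|$. The winning score is at least as large. As $R$ and $M$ are bounded and $w=M^TPy$, there is a constant $C$ such that

$$\frac1{|r_{kk}|}\le\nu_k=|w_k|+\sum_{i<k}\Big|\sum_{j\ge k}r_{ij}w_j\Big|\le C\|y\|. \tag{A.2}$$

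Multiplying over $k$ gives $(C\|y\|)^N\ge1/|\det R|$. Hence $\|y\|\to\infty$.

III. From $PXP^T=QRM^T$ we get $Xy=P^TQe$, a vector of norm $\sqrt N$. Call its blocks $u_1\in R^n$ and $u_2\in R^t$. The two block rows of $X$ give

$$z_2=\frac1\mu\,(A^Tz_1-u_2),\qquad Kz_1=u_1+\frac1\mu Au_2. \tag{A.3}$$

By the first equation, $\|y\|\to\infty$ forces $\|z_1\|\to\infty$. By the second, $Kz_1$ is bounded. Therefore $\|K\hat z\|=\|Kz_1\|/\|z_1\|\to0$. ∎

## REFERENCES

J. R. Bunch and L. Kaufman. [1977], *Some stable methods for calculating inertia and solving symmetric linear systems*, Math. Comp., v. 31, pp. 163-179.

A. K. Cline, C. B. Moler, G. W. Stewart and J. H. Wilkinson. [1979], *An estimate for the condition number of a matrix*, SIAM J. Numer. Anal., v. 16, pp. 368-375.

T. F. Coleman and C. Hempel. [1987], *Computing a trust region step for a penalty function*, Technical Report 87-847, Department of Computer Science, Cornell University.

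H. S. Dollar, N. I. M. Gould and D. P. Robinson. [2009], *On solving trust-region and other regularised subproblems in optimization*, Technical Report 09/01, Numerical Analysis Group, Oxford University Computing Laboratory.

E. M. Gertz and P. E. Gill. [2004], *A primal-dual trust region algorithm for nonlinear optimization*, Math. Program., v. 100, pp. 49-94.

N. I. M. Gould. [1986], *On the accurate determination of search directions for simple differentiable penalty functions*, IMA J. Numer. Anal., v. 6, pp. 357-372.

M. D. Hebden. [1973], *An algorithm for minimization using exact second derivatives*, Report T.P. 515, Atomic Energy Research Establishment, Harwell.

Z. Lu and R. D. C. Monteiro. [2007], *A modified nearly exact method for solving low-rank trust region subproblem*, Math. Program., v. 109, pp. 385-411.

J. J. Moré and D. C. Sorensen. [1983], *Computing a trust region step*, SIAM J. Sci. Stat. Comput., v. 4, pp. 553-572.

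C. H. Reinsch. [1971], *Smoothing by spline functions II*, Numer. Math., v. 16, pp. 451-454.
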